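\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\DeclareMathOperator{\dom}{dom}

\begin{document}

\title{The $p$-Moreau--Yosida regularization\\ from one two-sided estimate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A nonsmooth convex functional $f$ on a reflexive \textsc{Banach} space $X$ can be
approximated by its $p$-\textsc{Moreau--Yosida} regularization
\[
f_\varepsilon(u)=\inf_{v\in X}\Big\{\frac{\varepsilon}{p}
\Big\Vert\frac{u-v}{\varepsilon}\Big\Vert^p+f(v)\Big\},\qquad p>1,\ \varepsilon>0 .
\]
We give a short and elementary proof of the whole of \textsc{Bacho}'s theorem on the
regularity and convergence of $f_\varepsilon$. As a function of the pair
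$(u,\varepsilon)$, the regularization lies between an affine function and a translate
of the kernel, which touch at any prescribed point. All regularity assertions are read
off from this estimate. In particular, one line gives the weak continuity of the
derivative when tested in the direction of $u$, and the continuity of its norm when
tested in the direction of $\varepsilon$. The proof needs no theory of monotone
operators, no subdifferential calculus, no continuity of the duality map, and no
\textsc{Fr\'echet} differentiability of the norm.
\end{abstract}

\noindent\textbf{Keywords} \textsc{Moreau--Yosida} regularization $\cdot$ Infimal
convolution $\cdot$ $p$-duality map $\cdot$ \textsc{Radon--Riesz} property $\cdot$
\textsc{Hamilton--Jacobi} equation

\section{Introduction}

\subsection{Preliminaries and notation}

Throughout, $(X,\Vert\cdot\Vert)$ is a real reflexive \textsc{Banach} space with dual
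$(X^*,\Vert\cdot\Vert_*)$ and pairing $\langle\cdot,\cdot\rangle$. We fix $p>1$ and
write $q=p/(p-1)$. A functional $f:X\to(-\infty,+\infty]$ is proper if
$\dom(f):=\{f<+\infty\}$ is non-empty. Its subdifferential is
\[
\partial f(u):=\{\xi\in X^*: f(v)\ge f(u)+\langle\xi,v-u\rangle\text{ for all }v\in X\},
\]
and $\dom(\partial f):=\{u:\partial f(u)\neq\emptyset\}$. A map into $X^*$ is
demicontinuous if it sends norm convergent sequences to weakly convergent ones. By
reflexivity, weak convergence in $X^*$ is pointwise convergence on $X$. The
$p$-\textsc{Moreau--Yosida} regularization of $f$ with parameter $\varepsilon>0$ is
\begin{equation}\label{eq:def}
f_\varepsilon(u):=\inf_{v\in X}\{f(v)+K(u-v,\varepsilon)\},\qquad
K(x,\varepsilon):=\frac{\varepsilon}{p}\Big\Vert\frac{x}{\varepsilon}\Big\Vert^p
=\frac{\Vert x\Vert^p}{p\,\varepsilon^{p-1}} .
\end{equation}

We recall what the geometric hypotheses mean for $j:=\frac1p\Vert\cdot\Vert^p$. If the
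norm is \emph{strictly convex}, then $j$ is a strictly convex function. The norm is
\emph{smooth} if it is \textsc{G\^ateaux} differentiable away from the origin or,
equivalently, if the duality map is single-valued. This is the case whenever $X^*$ is
strictly convex. Then $j$ is \textsc{G\^ateaux} differentiable on $X$, and its
derivative is the \emph{$p$-duality map} $F=F_X^p$. It is odd, positively homogeneous
of degree $p-1$, and satisfies
\begin{equation}\label{eq:F}
\langle F(z),z\rangle=\Vert F(z)\Vert_*\Vert z\Vert=\Vert z\Vert^p=\Vert F(z)\Vert_*^q ,
\end{equation}
see \cite[Chapter I, Sections 4 and 5]{ET}. Beyond this, we use only three textbook
facts, all of which are in \textsc{Br\'ezis} \cite[Chapters 1 and 3]{Bre}.
\begin{itemize}
\item[(A)] A proper, lower semicontinuous, convex functional on $X$ has a continuous
affine minorant. It attains its infimum if it tends to $+\infty$ as
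$\Vert v\Vert\to\infty$.
\item[(B)] Bounded sequences in $X^*$ have weakly convergent subsequences, and the norm
is weakly lower semicontinuous.
\item[(C)] (\textsc{Radon--Riesz} property.) If $X^*$ is uniformly convex,
$\xi_n\rightharpoonup\xi$, and $\limsup_n\Vert\xi_n\Vert_*\le\Vert\xi\Vert_*$, then
$\xi_n\to\xi$.
\end{itemize}

\subsection{Literature review}

For $p=2$, the regularization goes back to \textsc{Moreau} \cite{Mor} in
\textsc{Hilbert} spaces. The theory in reflexive spaces builds on
\textsc{Br\'ezis, Crandall \& Pazy} \cite{BCP} and is presented in
\textsc{Barbu \& Precupanu} \cite{BP}; see \cite[Section II\,C]{PHHL} for a recent
summary. For general $p>1$, Theorem~\ref{thm:main} below is the main theorem of
\textsc{Bacho} \cite[Theorem 2.2]{Bac}. (That paper also contains a separate result on
\textsc{Mosco}-convergence, which is not our subject.)

The proof in \cite{Bac} takes the route through monotone operators. It quotes the
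demicontinuity of the candidate derivative $A_\varepsilon$ from
\textsc{Akagi \& Melchionna} \cite{AM} and deduces differentiability from it. Norm
continuity requires a further monotonicity estimate, and the derivative in
$\varepsilon$ requires a study of difference quotients. For the limit of
$A_\varepsilon$ as $\varepsilon\to0$, the reader is sent to \cite{BP}. Also by
monotonicity, \textsc{Adhikari} \cite[Theorem 3.2]{Adh} shows that the \textsc{Yosida}
approximation of a maximal monotone operator is jointly continuous in the point and the
parameter when $X$ and $X^*$ are locally uniformly convex.

A second route can be assembled from general convex analysis. An attained infimal
convolution of convex functions inherits differentiability from the kernel, because a
translate of the kernel touches it from above; see \textsc{Str\"omberg} \cite{Str} and
\textsc{Bauschke \& Combettes} \cite[Chapter 18]{BC}. One then invokes the continuity
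theorems for convex functions and their derivatives, see \textsc{Phelps} \cite{Phe}.
Norm continuity needs a second pass, with \textsc{Fr\'echet} derivatives, together with
\textsc{\v Smulian}'s theorem that a uniformly convex dual makes the norm
\textsc{Fr\'echet} differentiable. Closest to our point of view are
\textsc{Friedlander, Goodwin \& Hoheisel} \cite[Corollary 1]{FGH}. In finite
dimensions, they treat the regularization as a convex function of $(u,\varepsilon)$ and
compute its subdifferential by the rules of convex calculus.

From these works we borrow the touching argument and the use of the joint variable.
Step~2 of our proof adapts the classical argument for the upper semicontinuity of
directional derivatives, cf.\ \textsc{Rockafellar} \cite[Theorem 24.5]{Roc}. Steps~4
and~5 are the classical arguments of \cite{BCP,BP,Bac}, with the subgradient inequality
in place of maximal monotonicity.

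The simplification, which we have not found in the literature, is to prove weak
continuity in the joint variable. The derivative in $\varepsilon$ is
$-\frac1q\Vert A_\varepsilon(u)\Vert_*^q$, a real number, so weak continuity of the
joint derivative already contains the continuity of $\Vert A_\varepsilon(u)\Vert_*$.
This makes the separate proof of norm continuity in either route unnecessary, and it
gives the local \textsc{Lipschitz} bound as well. What remains is short enough to be
proved from (A)--(C), without the general theorems on which the two routes rely.

\section{Main result}

We first construct the minimizer and derive the estimate on which the proof rests.

\begin{lem}\label{lem}
Let $X$ be reflexive, strictly convex, and smooth, and let $f:X\to(-\infty,+\infty]$ be
proper, lower semicontinuous, and convex. For $u\in X$ and $\varepsilon>0$, the infimum
in \eqref{eq:def} is finite and is attained at exactly one point $u_\varepsilon$, and
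\begin{equation}\label{eq:xi}
\xi:=F\Big(\frac{u-u_\varepsilon}{\varepsilon}\Big)\in\partial f(u_\varepsilon).
\end{equation}
For all $w\in X$ and $\delta>0$,
\begin{equation}\label{eq:key}
\underbrace{f(u_\varepsilon)+\langle\xi,w-u_\varepsilon\rangle
-\frac{\delta}{q}\Vert\xi\Vert_*^q}_{=:L(w,\delta)}
\;\le\; f_\delta(w)\;\le\;
\underbrace{f(u_\varepsilon)+\frac{\Vert w-u_\varepsilon\Vert^p}{p\,\delta^{p-1}}}
_{=:U(w,\delta)} .
\end{equation}
The functions $L$ and $U$ are continuous on $X\times(0,\infty)$. At $(u,\varepsilon)$
they have the same value and the same \textsc{G\^ateaux} derivative, namely
$(\xi,-\frac1q\Vert\xi\Vert_*^q)\in X^*\times\mathbb R$.
\end{lem}

\begin{proof}
The functional $f+K(u-\cdot\,,\varepsilon)$ is proper, lower semicontinuous, and
strictly convex. It is coercive because $f$ has a continuous affine minorant and $p>1$.
By (A), it has exactly one minimizer $u_\varepsilon$. For $v\in\dom(f)$ and
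$t\in(0,1)$, we compare $u_\varepsilon$ with $u_\varepsilon+t(v-u_\varepsilon)$ and use
the convexity of $f$:
\[
f(v)-f(u_\varepsilon)\ge
\frac{K(u-u_\varepsilon,\varepsilon)-K(u-u_\varepsilon-t(v-u_\varepsilon),\varepsilon)}{t}
\;\xrightarrow[t\searrow0]{}\;\langle\xi,v-u_\varepsilon\rangle .
\]
This is \eqref{eq:xi}. The upper bound in \eqref{eq:key} is the choice
$v=u_\varepsilon$ in the definition of $f_\delta(w)$. For the lower bound,
\eqref{eq:xi} and \textsc{Young}'s inequality give, for every $v\in X$,
\begin{equation}\label{eq:two}
f(v)\ge f(u_\varepsilon)+\langle\xi,v-u_\varepsilon\rangle,\qquad
K(w-v,\delta)\ge\langle\xi,w-v\rangle-\frac{\delta}{q}\Vert\xi\Vert_*^q ,
\end{equation}
and the right-hand sides add up to $L(w,\delta)$.

Finally, put $z=(u-u_\varepsilon)/\varepsilon$. By \eqref{eq:F}, both
$L(u,\varepsilon)$ and $U(u,\varepsilon)$ equal
$f(u_\varepsilon)+\frac{\varepsilon}{p}\Vert z\Vert^p$. Since
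$U(w,\delta)=f(u_\varepsilon)+\delta^{1-p}j(w-u_\varepsilon)$, the product rule gives,
for $(x,s)\in X\times\mathbb R$,
\[
\frac{\mathrm d}{\mathrm dt}\Big|_{t=0}U(u+tx,\varepsilon+ts)
=\langle F(z),x\rangle-s\,\frac{p-1}{p}\Vert z\Vert^p
=\langle\xi,x\rangle-\frac{s}{q}\Vert\xi\Vert_*^q ,
\]
which is the linear part of $L$.
\end{proof}

We can now state and prove the theorem.

\begin{thm}[\textsc{Bacho} \cite{Bac}]\label{thm:main}
Let $X$ be a reflexive \textsc{Banach} space with $X$ and $X^*$ strictly convex and
smooth. Let $f:X\to(-\infty,+\infty]$ be proper, lower semicontinuous, and convex, and
let $p>1$ and $\varepsilon>0$. Then $f_\varepsilon$ is convex and locally
\textsc{Lipschitz} continuous, and it is strictly convex whenever $f$ is. For every
$u\in X$, problem \eqref{eq:def} has a unique minimizer $u_\varepsilon$, and
\begin{equation}\label{eq:EL}
0\in F\Big(\frac{u_\varepsilon-u}{\varepsilon}\Big)+\partial f(u_\varepsilon).
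\end{equation}
The functional $f_\varepsilon$ is \textsc{G\^ateaux} differentiable on $X$ with
derivative
\[
A_\varepsilon(u):=-F\Big(\frac{u_\varepsilon-u}{\varepsilon}\Big).
\]
The map $A_\varepsilon:X\to X^*$ is demicontinuous, and it is continuous if $X^*$ is
uniformly convex. In addition:
\begin{itemize}
\item[$i)$] $f_\varepsilon(u)=\frac{\varepsilon}{p}\Vert A_\varepsilon(u)\Vert_*^{q}
+f(u_\varepsilon)$ for $u\in X$;
\item[$ii)$] $f(u_{\varepsilon_1})\le f_{\varepsilon_1}(u)\le f_{\varepsilon_2}(u)\le f(u)$
for $u\in X$ and $\varepsilon_1\ge\varepsilon_2>0$;
\item[$iii)$] $u_\varepsilon\to u$ as $\varepsilon\to0$ for $u\in\dom(f)$;
\item[$iv)$] $f_\varepsilon(u)\to f(u)$ as $\varepsilon\to0$ for $u\in X$;
\item[$v)$] for $u\in\dom(\partial f)$, the set $\partial f(u)$ has a unique element
$A_0(u)$ of least norm, and $A_\varepsilon(u)\rightharpoonup A_0(u)$ as
$\varepsilon\to0$. The convergence is strong if $X^*$ is uniformly convex.
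\end{itemize}
Lastly, for every $u\in X$, the function $\varepsilon\mapsto f_\varepsilon(u)$ is
differentiable on $(0,\infty)$, and
\begin{equation}\label{eq:deps}
\frac{\mathrm d}{\mathrm d\varepsilon}f_\varepsilon(u)
=-\frac{1}{q\,\varepsilon^p}\Vert u_\varepsilon-u\Vert^p .
\end{equation}
\end{thm}

\begin{proof}
Lemma~\ref{lem} provides $u_\varepsilon$. As $F$ is odd, $A_\varepsilon(u)$ is the
element $\xi$ in \eqref{eq:xi}, which gives \eqref{eq:EL}. Assertion $i)$ follows from
\eqref{eq:F}. Assertion $ii)$ holds because $K$ is non-negative, is non-increasing in
$\varepsilon$, and vanishes at $x=0$.

For $y=(u,\varepsilon)$ in the open set $\Omega:=X\times(0,\infty)$, we write
\[
\Phi(y):=f_\varepsilon(u),\qquad
G(y):=\Big(A_\varepsilon(u),\,-\frac1q\Vert A_\varepsilon(u)\Vert_*^q\Big)
\in X^*\times\mathbb R .
\]
With this notation, the lower bound in \eqref{eq:key} reads
\begin{equation}\label{eq:sub}
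\Phi(y')\ge\Phi(y)+\langle G(y),y'-y\rangle\qquad\text{for all }y,y'\in\Omega .
\end{equation}

\emph{Step 1: Differentiability.} Fix $y\in\Omega$, and let $L$ and $U$ be the
functions that Lemma~\ref{lem} associates with $y$. We have $L\le\Phi\le U$, and both
bounds have the value $\Phi(y)$ and the derivative $G(y)$ at $y$. Hence $\Phi$ has the
\textsc{G\^ateaux} derivative $G(y)$ at $y$. The first component says that
$f_\varepsilon'(u)=A_\varepsilon(u)$. By \eqref{eq:F}, the second component is
\eqref{eq:deps}.

\smallskip
\emph{Step 2: Continuity.} Keep $y$, $L$, and $U$, and let
$y_n=(u_n,\varepsilon_n)\to y$ in $\Omega$. Take $h\in X\times\mathbb R$, and let $t>0$
be so small that $y+th\in\Omega$. For large $n$, we apply \eqref{eq:sub} at $y_n$ and
then $L\le\Phi\le U$:
\begin{equation}\label{eq:cont}
t\langle G(y_n),h\rangle\le\Phi(y_n+th)-\Phi(y_n)\le U(y_n+th)-L(y_n).
\end{equation}
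As $n\to\infty$, the right-hand side tends to $U(y+th)-U(y)$. Dividing by $t$ and then
letting $t\searrow0$, we obtain
$\limsup_n\langle G(y_n),h\rangle\le\langle G(y),h\rangle$. The same holds for $-h$, so
$\langle G(y_n),h\rangle\to\langle G(y),h\rangle$. The choices $h=(x,0)$ with $x\in X$,
and $h=(0,1)$, yield
\begin{equation}\label{eq:both}
A_{\varepsilon_n}(u_n)\rightharpoonup A_\varepsilon(u)\qquad\text{and}\qquad
\Vert A_{\varepsilon_n}(u_n)\Vert_*\to\Vert A_\varepsilon(u)\Vert_* .
\end{equation}
Thus $A_\varepsilon$ is demicontinuous, and by (C) it is continuous if $X^*$ is
uniformly convex. Moreover, $\Vert A_\varepsilon(\cdot)\Vert_*$ is continuous, hence
locally bounded. Therefore $f_\varepsilon$ is locally \textsc{Lipschitz} continuous by
the mean value theorem.

\smallskip
\emph{Step 3: Convexity.} By \eqref{eq:sub}, $f_\varepsilon$ lies above each of its
tangents, so it is convex. Now let $f$ be strictly convex, let $w\ne u$, and let
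$w_\varepsilon$ be the minimizer for $f_\varepsilon(w)$. Then
$w_\varepsilon\neq u_\varepsilon$ or $w-w_\varepsilon\ne u-u_\varepsilon$. An affine
minorant of a strictly convex function touches it at most once, and both $f$ and
$K(\cdot,\varepsilon)$ are strictly convex. Hence at least one inequality in
\eqref{eq:two} is strict for $\delta=\varepsilon$ and $v=w_\varepsilon$. Adding the
two, we get $f_\varepsilon(w)>f_\varepsilon(u)+\langle A_\varepsilon(u),w-u\rangle$.
As this holds for all $w\neq u$, the functional $f_\varepsilon$ is strictly convex.

\smallskip
\emph{Step 4: Assertions $iii)$ and $iv)$.} By $ii)$, $f_\varepsilon(u)$ increases to
some $m\le f(u)$ as $\varepsilon\searrow0$. If $m=+\infty$, then $f(u)=+\infty$ and
there is nothing to prove. Otherwise, the choice $v=u_\varepsilon$ in the definition of
$f_1(u)$ gives
\[
\frac{\varepsilon^{1-p}-1}{p}\,\Vert u-u_\varepsilon\Vert^p
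\le f_\varepsilon(u)-f_1(u)\le m-f_1(u)<\infty .
\]
Hence $u_\varepsilon\to u$, and lower semicontinuity and $ii)$ give
$f(u)\le\liminf_{\varepsilon\to0}f(u_\varepsilon)\le m$.

\smallskip
\emph{Step 5: Assertion $v)$.} Let $\eta\in\partial f(u)$. By \eqref{eq:F} and
\eqref{eq:xi},
\[
\Vert A_\varepsilon(u)\Vert_*\Vert u-u_\varepsilon\Vert
=\langle A_\varepsilon(u),u-u_\varepsilon\rangle
\le f(u)-f(u_\varepsilon)\le\langle\eta,u-u_\varepsilon\rangle .
\]
Since $A_\varepsilon(u)=0$ when $u_\varepsilon=u$, it follows in all cases that
\begin{equation}\label{eq:bound}
\Vert A_\varepsilon(u)\Vert_*\le\Vert\eta\Vert_*\qquad
\text{for all }\eta\in\partial f(u),\ \varepsilon>0 .
\end{equation}
By (B), every sequence $\varepsilon_n\to0$ has a subsequence along which
$A_{\varepsilon_n}(u)$ converges weakly to some $\zeta$. By $ii)$ and \eqref{eq:sub},
\[
f(w)\ge f_{\varepsilon_n}(w)\ge f_{\varepsilon_n}(u)
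+\langle A_{\varepsilon_n}(u),w-u\rangle\qquad\text{for all }w\in X,
\]
so $iv)$ gives $\zeta\in\partial f(u)$. By \eqref{eq:bound} and (B), $\zeta$ has least
norm in $\partial f(u)$. A convex subset of the strictly convex space $X^*$ has at most
one element of least norm. Thus $\zeta=:A_0(u)$ does not depend on the subsequence, and
$A_\varepsilon(u)\rightharpoonup A_0(u)$. If $X^*$ is uniformly convex, then
\eqref{eq:bound} with $\eta=A_0(u)$ and (C) give strong convergence.
\end{proof}

The reason why Step~2 yields both limits in \eqref{eq:both} is that the two components
of $G$ are linked by the \textsc{Hamilton--Jacobi} equation
\[
\frac{\partial}{\partial\varepsilon}f_\varepsilon(u)
+\frac1q\Vert f_\varepsilon'(u)\Vert_*^{q}=0,\qquad u\in X,\ \varepsilon>0,
\]
for which \eqref{eq:def} is the well-known \textsc{Lax--Oleinik} formula. The equation
expresses $\Vert f_\varepsilon'(u)\Vert_*^q$ as a \emph{linear} function of the joint
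derivative, and linear functions pass to weak limits.

The proof also gives somewhat more than the theorem states. First, \eqref{eq:both} holds
jointly in $(u,\varepsilon)$ and without uniform convexity. Second, uniform convexity
enters only through the conclusion of (C). Consequently, the map
$(u,\varepsilon)\mapsto A_\varepsilon(u)$ is norm continuous on $X\times(0,\infty)$,
and the convergence in $v)$ is strong, as soon as $X^*$ has the \textsc{Radon--Riesz}
property. Finally, if $f$ is the indicator function of $\{0\}$, then $A_1=F$. The
continuity properties of the duality map are therefore a special case of what we have
proved.

\end{document}
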